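# Information Filtering under the F-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

An information filter learns the label of a document only by forwarding it. Filters are analyzed through their number of mistakes, but they are often evaluated by the $F$-measure, whose best threshold depends on how many relevant documents go unseen. We determine the cost of this dependence in the linear probabilistic model. For $n$ i.i.d. documents in dimension $N\ge3$ and a topic of frequency $p$, the minimax $F$-measure regret is
$$\min\Big\{1,\ (np^2)^{-1/3}+\min\big\{\sqrt{N/(np)},\ n^{-1/4}\big\}\Big\},$$
up to constants and a factor $\sqrt{\ln n}$ on the term containing $N$. The cube-root term disappears if all labels are visible or if $p$ is known exactly. Thus a filter needs on the order of $1/p^2$ documents where a classifier needs about $1/p$. The upper bound is attained by an efficient ridge regression rule that does not know $p$. We also determine which measures in a broad linear-fractional family suffer the same slowdown.

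## 1 Introduction

A filter reads a stream of documents and forwards some of them to a user, whose judgements come back only for the forwarded ones. Cesa-Bianchi, Conconi and Gentile [6] studied this form of apple tasting [11] when the probability of relevance is a linear function of the document. Their theorems bound the number of mistakes. Their experiments report the $F$-measure on rare topics, and compare a filter with a classifier that sees every label. We ask how much $F$-measure a filter must lose in this comparison.

For mistakes, the regret per document is of order $n^{-1/2}$, up to logarithms, with either kind of feedback [10, 17]. The $F$-measure behaves differently. Its best threshold depends on the total number of relevant documents, and some of these are thinly scattered among documents that are plainly not worth forwarding. The filter can count them only by forwarding such documents, and the linear model does not in general remove this need.

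For $N\ge3$, frequencies within a factor two of $p\le1/8$, and $np$ above an absolute constant, we prove that the minimax regret is
$$\min\big\{1,\ (np^2)^{-1/3}+\Lambda\big\},\qquad \Lambda=\min\big\{\sqrt{N/(np)},\ n^{-1/4}\big\},\tag{1}$$
up to constants, with $N\ln n$ replacing $N$ in the upper bound. In fixed dimension, regret $\varepsilon$ therefore takes $\Theta(1/(p^2\varepsilon^3))$ documents, against $\widetilde O(1/(p\varepsilon^2))$ with full feedback. When $p=n^{-1/2}$, every filter has constant worst-case regret, although the stream contains about $\sqrt n$ relevant documents and a classifier has vanishing regret in any dimension. For scale, $np$ lies between 700 and 3500 in the experiments of [6], whereas $np^2$ lies between 7 and 175.

On-line optimization of the $F$-measure has been studied with full feedback, or with a supplied estimator of the relevance probabilities. Consistency is shown in [5] and rates close to $n^{-1/2}$ in [15, 18]. See [13, 20] for more general measures and [8] for batch minimax rates. The bias that filtering feedback causes in threshold estimation is known in information retrieval [19], but we know of no regret bound for the $F$-measure under this feedback. The closest result is that of Bechavod et al. [4], who trade regret against the slack in a fairness constraint that also involves unobserved labels. The exponent $1/3$ is typical of partial monitoring games in which information comes only from bad actions [3, 7]. Apple tasting is a standard example of a game without this difficulty, and here the difficulty is created by the performance measure alone.

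Section 2 sets up the model. Section 3 proves the cube-root lower bound using three documents. Section 4 gives the filtering rule F-FIL and completes the proof of (1). Section 5 classifies other measures. We make no attempt to optimize constants.

## 2 Learning model and preliminaries

A *problem* consists of a unit vector $\boldsymbol u\in\mathbb R^N$ and a distribution $\mathcal D$ on unit vectors. The examples $(\boldsymbol x_t,Y_t)$, $t=1,\dots,n$, are i.i.d., with $\boldsymbol x_t\sim\mathcal D$ and $Y_t\in\{0,1\}$. As in [6], a document $\boldsymbol x$ is relevant ($Y=1$) with probability
$$\eta(\boldsymbol x)=\tfrac12(1+\boldsymbol u^\top\boldsymbol x)=\tfrac14\|\boldsymbol x+\boldsymbol u\|^2 .$$
We write $\eta_t=\eta(\boldsymbol x_t)$ and call $p=\mathbb E\,\eta>0$ the *frequency*. Unlike [6], we take the instances to be random, since non-decomposable measures need not admit vanishing regret on arbitrary sequences [13].

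A filter knows $n\ge 2$ and may randomize. After seeing $\boldsymbol x_t$ it chooses $I_t\in\{0,1\}$, and it observes $Y_t$ only if $I_t=1$. Its $F$-measure is
$$F=\frac{2T}{A+P},\qquad T=\sum_t I_tY_t,\quad A=\sum_tI_t,\quad P=\sum_tY_t,$$
with $0/0=0$. Until Section 5, asymptotic notation hides only absolute constants.

Let $G(\tau)=\mathbb E(\eta-\tau)_+$. Every rule $g(\boldsymbol x)\in[0,1]$ satisfies $\mathbb E[g(\eta-\tau)]\le G(\tau)$, with equality for the rule that forwards when $\eta>\tau$. Hence, for $\rho>0$,
$$\theta_\rho:=\max_g\frac{\mathbb E[g\eta]}{\mathbb E g+\rho}\quad\text{is the unique root of}\quad G(\tau)=\rho\tau.\tag{2}$$
Put $\theta=\theta_p$. The best population $F$-measure is $F^*=2\theta$, attained by thresholding $\eta$ at $\theta$ (see, e.g., [14]). The *regret* of a filter is $F^*-\mathbb EF$.

Define
$$R=\sum_t\big[(\eta_t-\theta)_+-I_t(\eta_t-\theta)\big].$$
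This is the sum of $|\eta_t-\theta|$ over the steps on which the filter disagrees with the threshold $\theta$. Direct substitution gives
$$(A+P)(F^*-F)=2(R+M),\qquad M=\sum_t\big[\theta Y_t-(\eta_t-\theta)_+-I_t(Y_t-\eta_t)\big].\tag{3}$$
By (2), $M$ is a sum of martingale differences, and $\mathbb EM^2\le9np$.

**Lemma 1** *If $\theta\ge1/5$ and $np\ge1$, the regret of any rule, even one that sees all labels, is at least $\frac2{17}\mathbb E\min\{1,R/(np)\}-O(1/\sqrt{np})$.*

*Proof.* By Chebyshev's inequality, except with probability $5/(np)$ we have $np/2\le P\le2np$ and $\sum_t\eta_t\le2np$. Since $\theta A\le R+\sum_t\eta_t$, on this event $A+P\le5R+12np$. Then (3) gives
$$F^*-F\ge\frac{2R}{5R+12np}-\frac{4|M|}{np}.$$
Off the event, $F^*-F\ge-1$. Take expectations. $\square$

We use two further standard facts. The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. Also, let $X_j\in[-1,1]$ be adapted to a filtration, and let $\mathbb E_j$ denote expectation given the past. With probability at least $1-e^{-L}$, for all $t$,
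$$\sum_{j\le t}X_j\le\sum_{j\le t}\big(\mathbb E_jX_j+\mathbb E_jX_j^2\big)+L.\tag{4}$$
This follows from $e^x\le1+x+x^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales. We always take $L=2\ln(n+1)$.

## 3 A model with three documents

The difficulty already appears when $\mathcal D$ is supported on a *good* document $\boldsymbol z_1$, a *borderline* document $\boldsymbol z_2$ and a *bulk* document $\boldsymbol z_3$. We compare two problems in which $\boldsymbol z_1,\boldsymbol z_2$ have fixed relevance probabilities $h_1,h_2$, while that of $\boldsymbol z_3$ is either $q_-$ or $q_+$.

Such pairs exist in $\mathbb R^3$. Define $\alpha,\beta$ by $\beta\pm\alpha=\arccos(1-2q_\pm)$, let $c_i=(2h_i-1)/\cos\alpha$, and set
$$\boldsymbol u_\pm=(\cos\alpha,\pm\sin\alpha,0),\quad \boldsymbol z_3=(-\cos\beta,\sin\beta,0),\quad \boldsymbol z_i=\big(c_i,0,\sqrt{1-c_i^2}\big)\quad(i=1,2).\tag{5}$$
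These unit vectors have the required probabilities whenever $|c_1|,|c_2|\le1$.

**Lemma 2** *Consider two such problems with the same $\mathcal D$, bulk relevance probabilities $q,q'$, and thresholds $\theta,\theta'$. Let $\mu=\mathcal D(\boldsymbol z_2)\ge16/n$. Suppose that, for some $\gamma,\kappa>0$,*
$$\theta\ge h_2+\gamma,\qquad\theta'\le h_2-\gamma,\qquad\theta\ge q+\kappa,\qquad\gamma n\mu\,\mathrm{kl}(q,q')\le\kappa/2 .$$
*Then every filter has $\mathbb P(R\ge\gamma n\mu/4)\ge1/4$ in one of the two problems.*

*Proof.* Let $m=\gamma n\mu/(4\kappa)$. Let $\mathcal E$ be the event that the filter forwards at most $m$ copies of $\boldsymbol z_3$ and at most $n\mu/4$ copies of $\boldsymbol z_2$. In the first problem $R\ge\gamma n\mu/4$ outside $\mathcal E$, so we may assume $\mathbb P(\mathcal E)>3/4$.

Halt the filter when it is about to forward more than $m$ copies of $\boldsymbol z_3$. The halted run determines whether $\mathcal E$ holds. By the chain rule, the divergence between its two laws is at most $m\,\mathrm{kl}(q,q')\le1/8$. Pinsker's inequality gives $\mathbb P'(\mathcal E)>1/2$ in the second problem.

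With probability at least $1-4/(n\mu)\ge3/4$, the stream contains at least $n\mu/2$ copies of $\boldsymbol z_2$. So in the second problem, with probability at least $1/4$, at least $n\mu/4$ of them are dropped. Each adds at least $\gamma$ to $R$. $\square$

**Theorem 3** *Let $N\ge3$ and $p_0\le1/8$, and let $np_0$ exceed a sufficiently large absolute constant. Every filter, even one that knows $p_0$ and $\mathcal D$, has regret*
$$\Omega\big(\min\{1,(np_0^2)^{-1/3}\}\big)$$
*on some problem with $|p-p_0|\le p_0/8$.*

*Proof.* Let $\delta=\frac18\min\{1,(np_0^2)^{-1/3}\}$. Give the three documents masses $p_0,\ p_0,\ 1-2p_0$, and take
$$h_1=\tfrac12,\qquad h_2=\tfrac14,\qquad q_\pm=\frac{p_0(1/4\pm\delta)}{1-2p_0}\le\frac1{16}.$$
Here $0\le\alpha\le\pi/4$, so (5) applies. The frequencies are $p_0(1\pm\delta)$, and solving (2) gives
$$\theta_-=\frac1{2(2-\delta)}\ge\frac14+\frac\delta{13},\qquad \frac15\le\theta_+=\frac3{4(3+\delta)}\le\frac14-\frac\delta{13}.$$
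Moreover, $\mathrm{kl}(q_-,q_+)\le23\delta^2p_0$. As $\delta^3np_0^2\le1/512$, Lemma 2 applies with $\gamma=\delta/13$, $\kappa=1/8$ and $\mu=p_0$.

By Lemma 1, the regret in one of the two problems is $\Omega(\delta)-O((np_0)^{-1/2})$. The second term is negligible because $(np_0)^{-1/2}\le8\delta(np_0)^{-1/6}$. $\square$

## 4 Ridge filtering for the F-measure

The rule F-FIL estimates $p$ in a short warm-up, and then learns $\boldsymbol u$ and the threshold together. The dependence on $p$ requires care. By (3), the usual guarantee $R=\widetilde O(\sqrt{Nn})$ corresponds to regret $\sqrt{N/(np^2)}$, which is too large. We need exploration whose cost scales with $np$ rather than $n$.

The geometry of the model makes this possible. Since $\mathbb E\|\boldsymbol x+\boldsymbol u\|^2=4p$, an average $\boldsymbol v$ of unlabelled documents is typically within $O(\sqrt p)$ of $-\boldsymbol u$. Then $\|\boldsymbol x-\boldsymbol v\|^2+O(p)$ is an observable upper bound on $\eta(\boldsymbol x)$ whose mean is $O(p)$. We use it to scale both the exploration and the regression weights.

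Given an estimate $\rho\in(0,1]$ of $p$, set
$$K=L+\min\{(N+1)\ln(n+1),\ \rho\sqrt n\},\qquad\varepsilon_*=\sqrt{K/(\rho n)}.$$

### 4.1 Filtering at a fixed threshold

Figure 1 shows the subroutine W-RIDGE. Its update is a weighted form of the projected ridge update in [6], which builds on [2]. Its forwarding probability is the inverse-gap rule of [1, 10], rescaled by $s$. A related rescaling by predicted losses appears in [9].

> **Algorithm:** W-RIDGE.
> **Parameters:** center $\boldsymbol v$; $\rho\in(0,1]$; threshold $\tau$; tolerance $\varepsilon$.
> **Initialization:** $\boldsymbol w=\boldsymbol 0\in\mathbb R^{N+1}$, $Q=(K/\rho)\,\mathrm{Id}$.
> For each instance $\boldsymbol x$:
> 1. Let $\boldsymbol\psi=(\boldsymbol x-\boldsymbol v,\,4\sqrt\rho)$, $s=\|\boldsymbol\psi\|^2$ and $\widehat\eta=\frac14\|\boldsymbol x-\boldsymbol v\|^2+\boldsymbol w^\top\boldsymbol\psi$.
> 2. Forward $\boldsymbol x$ with probability $g=\varepsilon s/(\varepsilon s+(\tau-\widehat\eta)_+)$.
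> 3. If $\boldsymbol x$ was forwarded, get $Y$ and set $Q\leftarrow Q+\boldsymbol\psi\boldsymbol\psi^\top/s$. Then replace $\boldsymbol w$ by the projection of $\boldsymbol w+(Y-\widehat\eta)Q^{-1}\boldsymbol\psi/s$ onto the Euclidean ball of radius $4\sqrt\rho$, taken in the norm defined by $Q$.

Figure 1: The subroutine W-RIDGE.

We call a run of W-RIDGE a *block*. Let $T_t$ and $A_t$ count the true positives and the forwarded documents in its first $t$ steps.

**Lemma 4** *Suppose $\|\boldsymbol u+\boldsymbol v\|^2\le16\rho$ and $p\le2\rho$. Fix $\sigma,\tau\in[0,1]$ and $\varepsilon\in[\varepsilon_*/2,1]$. With probability at least $1-4e^{-L}$, for all $t\le n$,*
$$T_t-\sigma A_t\le tG(\sigma)+O(\varepsilon\rho t+K/\varepsilon),$$
$$T_t-\tau A_t\ge tG(\tau)-O\big(\varepsilon(A_t+\rho t)+K/\varepsilon\big).$$

*Proof.* Let $\boldsymbol w^*=\big((\boldsymbol u+\boldsymbol v)/2,\ \|\boldsymbol u+\boldsymbol v\|^2/(16\sqrt\rho)\big)$. Expanding $\|\boldsymbol x+\boldsymbol u\|^2$ around $\boldsymbol v$ shows that $\eta=\frac14\|\boldsymbol x-\boldsymbol v\|^2+\boldsymbol w^{*\top}\boldsymbol\psi$. The hypotheses give
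$$\|\boldsymbol w^*\|^2\le5\rho,\qquad\eta\le s/2,\qquad s\ge16\rho,\qquad\mathbb Es\le8p+48\rho\le64\rho.$$
The error $e=\widehat\eta-\eta=(\boldsymbol w-\boldsymbol w^*)^\top\boldsymbol\psi$ satisfies $|e|\le8\sqrt{\rho s}\le2s$. Thus $H:=Ie^2/s$ lies in $[0,64]$. We omit time indices, and all sums run over the first $t$ steps.

We first bound $\sum H$. On a forwarded step let $\ell=\boldsymbol\psi^\top Q^{-1}\boldsymbol\psi/s$, with $Q$ already updated. Then $\ell\le1/(1+K/\rho)$, so $\ell\le1/2$ and $\ell\le s$. Also, $\ell$ is at most the increase in $\ln\det Q$, so $\sum I\ell\le(N+1)\ln(n+1)$. If this bound exceeds $K$, then $K\ge\rho\sqrt n$, and $\ell\le\rho/K\le\varepsilon_*^2\le4\varepsilon^2$. In either case,
$$\sum I\ell\le K+4\varepsilon^2A_t.$$

The potential $(\boldsymbol w-\boldsymbol w^*)^\top Q(\boldsymbol w-\boldsymbol w^*)$ is nonnegative and starts at no more than $5K$. The projection does not increase it. With $\xi=Y-\eta$, a forwarded step therefore increases it by at most
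$$\frac{e^2+2e(\xi-e)+\ell(\xi-e)^2}{s}=W-(1-\ell)\frac{e^2}s,\qquad W:=\frac{2(1-\ell)e\xi+\ell\xi^2}{s}.$$
Summing gives $\frac12\sum H\le5K+\sum IW$.

We have $|W|\le5$. Given the past, the instance and the decision, $W$ has mean at most $\ell/2$ and second moment at most $4e^2/s+\ell$. Applying (4) to $IW/16$ with this conditioning yields
$$\sum IW\le\sum I\ell+\tfrac14\sum H+16L.$$
Hence $\sum H=O(K+\varepsilon^2A_t)$. From now on $\mathbb E_j$ conditions only on the steps before $j$. Applying (4) to $-H/128$ gives
$$\sum\mathbb E_jH\le2\sum H+256L=O(K+\varepsilon^2A_t).\tag{6}$$

Next we show that
$$(\eta-\tau)_+-g(\eta-\tau)\le\varepsilon s+\frac{ge^2}{4\varepsilon s}.\tag{7}$$
Let $d=(\tau-\widehat\eta)_+$, so that $gd=(1-g)\varepsilon s$. If $\eta\le\tau$, the left side is at most $gd+g|e|$, and we use $|e|\le\varepsilon s+e^2/(4\varepsilon s)$. If $\eta>\tau$, it equals $gd(\eta-\tau)/(\varepsilon s)$, and we use $d(\eta-\tau)\le e^2/4$.

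Finally, let $X=I(Y-\tau)$ and $r_j=G(\tau)-\mathbb E_jX\ge0$. By (6) and (7),
$$\sum r_j=O\big(\varepsilon(A_t+\rho t)+K/\varepsilon\big).$$
Since $\tau\,\mathbb E_jI=\mathbb E_j[I\eta]-G(\tau)+r_j\le p+r_j$, we have $\mathbb E_jX^2\le p+\tau\,\mathbb E_jI\le2p+r_j$. Applying (4) to $-\varepsilon X$ gives
$$\sum X\ge tG(\tau)-2\sum r_j-2\varepsilon pt-L/\varepsilon,$$
which is the second claim.

For the first claim, define $X$ and $r_j$ with $\sigma$ in place of $\tau$. The second moment bound still holds, and (4) applied to $\varepsilon X$ gives $\sum X\le tG(\sigma)-(1-\varepsilon)\sum r_j+2\varepsilon pt+L/\varepsilon$. $\square$

### 4.2 Searching for the threshold

Reducing the $F$-measure to a sequence of fixed-threshold problems is a standard idea (see, e.g., [16]). In filtering, every trial threshold also affects the final score. The search in Figure 2 therefore keeps $\tau+\varepsilon$ above the optimal threshold, and abandons a threshold as soon as the observed counts refute it. Its asymmetry resembles that of the pricing search in [12].

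> **Algorithm:** F-FIL.
> **Parameter:** a sufficiently large absolute constant $c$.
> **Warm-up:** Forward the first $\lceil\sqrt n\rceil$ documents. Let $\boldsymbol v$ be their average and $\tilde p$ the fraction that are relevant. Forward the next $\lceil(n^2\tilde p)^{1/3}\rceil$ documents, and let $\rho$ be the fraction of these that are relevant. If $\rho=0$, drop all remaining documents.
> **Search:** Set $\tau=\varepsilon=1/2$. Until the stream ends, run fresh blocks of W-RIDGE$(\boldsymbol v,\rho,\tau,\varepsilon)$. After step $t$ of a block, let $D_t=A_t+\rho t$ and $B_t=c(\varepsilon D_t+K/\varepsilon)$.
> 1. **If** $T_t<\tau D_t-B_t$, *abort* the block and set $\tau\leftarrow\tau-\varepsilon$.
> 2. **Else if** $\varepsilon>\varepsilon_*$ and $D_t\ge K/\varepsilon^2$, *complete* the block and set $(\tau,\varepsilon)\leftarrow(\tau+\varepsilon/2,\ \varepsilon/2)$.

Figure 2: The filtering rule F-FIL.

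The rule runs in polynomial time and can be expressed through inner products, so it can be used with kernels. The next lemma is deterministic. It holds for any nondecreasing counters $T_t,D_t$ that start each block at zero and have $O(1)$ increments.

**Lemma 5** *Let $\varepsilon_*\le1/2$ and $\sigma\in[0,1]$. Suppose that at every step of every block,*
$$T_t\le\sigma D_t+B_t,\qquad\text{and}\qquad T_t\ge\tau D_t-B_t\ \text{ if }\tau\le\sigma.\tag{8}$$
*Then the totals $\bar T,\bar D$ over all blocks satisfy $\sigma\bar D-\bar T=O(\varepsilon_*\bar D+K/\varepsilon_*)$.*

*Proof.* The threshold is always a multiple of $\varepsilon$, the sum $\tau+\varepsilon$ never increases, and a block with $\tau=0$ cannot abort. So $\tau\in[0,1]$ and $\varepsilon\in[\varepsilon_*/2,1/2]$ throughout, even without (8).

Completion preserves $\tau+\varepsilon$, and by (8) an abort requires $\tau>\sigma$. Hence $\tau+\varepsilon\ge\sigma$ at all times.

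When a block completes, $B_t\le2c\varepsilon D_t$ and $\tau D_t-B_t\le T_t\le\sigma D_t+B_t$. Thus $\tau\le\sigma+4c\varepsilon$. The next tolerance $\varepsilon'=\varepsilon/2$ starts with a threshold of at most $\sigma+(8c+1)\varepsilon'$, so it is used in only $O(1)$ blocks. The first tolerance is used in at most two.

In any block, the abort condition fails before the last step. So at its end
$$\sigma D_t-T_t\le\varepsilon D_t+B_t+O(1)=O(\varepsilon D_t+K/\varepsilon).$$
If $\varepsilon>\varepsilon_*$, then $D_t\le K/\varepsilon^2+O(1)$, and this bound is $O(K/\varepsilon)$. Summing over the geometrically decreasing tolerances proves the lemma. $\square$

**Theorem 6** *Let $\Lambda'=\min\{\sqrt{N\ln n/(np)},\ n^{-1/4}\}$. On every problem, the regret of F-FIL is*
$$O\big((np^2)^{-1/3}+\Lambda'\big).$$
*Regret $O(\sqrt{\ln n/(np)}+\Lambda')$ is attained by a filter that knows $p$ exactly, and by a classifier that sees all labels and knows $p$ within a factor two.*

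*Proof.* Suppose the warm-up lasts $m$ steps and forwards $m'$ documents. Call it *successful* if $\|\boldsymbol u+\boldsymbol v\|^2\le8p$ and $p/2\le\rho\le2p$. Condition on a successful warm-up. Then $\varepsilon_*=O(\sqrt{\ln n/(np)}+\Lambda')$. We claim that, outside an event of probability $O(1/n)$, the inequality $P\ge np/2$ implies
$$F^*-F=O\Big(\varepsilon_*+\frac{|\rho-p|}p+\frac{|P-np|+m'}{np}+\frac mn\Big).\tag{9}$$

This is trivial if $\varepsilon_*>1/2$ or $m\ge n$. Otherwise, apply Lemma 4 with $\sigma=\theta_\rho$ to each block, conditionally on the past. There are at most $n$ blocks. Since $G(\theta_\rho)=\rho\theta_\rho$, and $G(\tau)\ge\rho\tau$ for $\tau\le\theta_\rho$, condition (8) holds with probability $1-O(1/n)$ when $c$ is large enough.

Now $\bar T\le T$, $\bar D=A-m'+\rho(n-m)$ and $K/\varepsilon_*=\varepsilon_*\rho n$. Lemma 5 therefore gives
$$\theta_\rho(A+P)-T\le O\big(\varepsilon_*(A+\rho n)\big)+m'+\rho m+|P-\rho n|.$$
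The maximum in (2) shows that $|\theta_\rho-\theta|\le\theta\,|p/\rho-1|\le|\rho-p|/p$. Dividing by $A+P$ proves (9).

We have $\mathbb P(P<np/2)\le4/(np)$ and $\mathbb E|P-np|\le\sqrt{np}$. Also, if $\boldsymbol v$ is the average of $k$ documents, convexity gives $\|\boldsymbol u+\boldsymbol v\|^2\le\frac4k\sum_{t\le k}\eta_t$. This exceeds $8p$ with probability at most $1/(kp)$. It remains to account for the warm-up in each of the three settings.

For F-FIL, let $\delta=(np^2)^{-1/3}$, and assume $\delta\le1$ since otherwise the bound is trivial. Except with probability $O(1/(p\sqrt n))=O(\delta^{3/2})$, the first stage gives $\|\boldsymbol u+\boldsymbol v\|^2\le8p$ and $\tilde p\in[p/2,2p]$. The second stage then has length $\Theta((n^2p)^{1/3})=\Theta(1/(p\delta^2))$, so conditionally $\mathbb E(\rho-p)^2=O(p^2\delta^2)$. In particular, the warm-up succeeds with probability $1-O(\delta)$. Moreover, $m=m'=O(\delta np)$. Taking expectations in (9), and using $\sqrt{\ln n/(np)}=O(\delta)$, proves the first bound.

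If $p$ is known, take $\rho=p$. Replace the warm-up by dropping $m=\lceil\sqrt{n/p}\rceil$ documents and letting $\boldsymbol v$ be their average. Then $m'=0$, and both $m/n$ and the failure probability are $O(1/\sqrt{np})$.

The classifier uses the same warm-up, with its given value $\rho\in[p/2,2p]$ in place of $p$. In the search it uses $D_t=A_t+P_t$, where $P_t$ counts all relevant documents in the block. Applying (4) to $\pm\varepsilon Y$ gives $|P_t-pt|\le\varepsilon pt+L/\varepsilon$, and hence $pt\le2P_t+2L/\varepsilon$. With Lemma 4, this yields (8) for $\sigma=\theta$. By Lemma 5, $\theta(A+P)-T$ is at most $O(\varepsilon_*(A+P+np))$ plus the number of relevant warm-up documents, whose mean is $mp=O(\sqrt{np})$. Divide by $A+P$ as before. $\square$

### 4.3 Dependence on the dimension

The second term in (1) is necessary even with full feedback.

**Theorem 7** *Let $N\ge3$, $p\le1/8$ and $np^2\ge1$. Every rule, even one that sees all labels and knows $p$ and $\mathcal D$, has regret $\Omega(\Lambda)-O(1/\sqrt{np})$ on some problem of frequency $p$.*

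*Proof.* Let $k=\lfloor\min\{N-2,\,p\sqrt n\}\rfloor$ and $\gamma=\frac16\sqrt{k/(np)}=\Theta(\Lambda)$. Then $k\gamma^2\le p/2$. Put $\kappa=\sqrt{1-k\gamma^2}$ and $\nu=\sqrt{1-1/(4\kappa^2)}\ge1/2$. For orthonormal $\boldsymbol e_0,\dots,\boldsymbol e_{k+1}$ and independent uniform signs $\zeta_i$, let
$$\boldsymbol u=\kappa\boldsymbol e_0+\gamma\sum_{i=1}^k\zeta_i\boldsymbol e_i.$$
The distribution $\mathcal D$ has three parts.

- Mass $p$ is on $\boldsymbol e_{k+1}$, where $\eta=1/2$.
- Mass $p$ is spread evenly over the $2k$ borderline documents $-\boldsymbol e_0/(2\kappa)\pm\nu\boldsymbol e_i$. Here $\eta=1/4\pm\zeta_i\Gamma$, with $\Gamma=\nu\gamma/2\le1/12$.
- The remaining mass is on a unit vector in the span of $\boldsymbol e_0,\boldsymbol e_{k+1}$ with $\eta=q:=p/(4(1-2p))$. It exists because $\kappa\ge1-p/2\ge1-2q$.

For all signs, the frequency is $p$ and (2) gives $\theta=1/4+\Gamma/5$. So $R\ge\frac45\Gamma X$, where $X$ counts the wrong decisions on borderline documents.

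Flipping one sign changes the law of the labelled stream by a divergence of at most $10np\gamma^2/k<1/2$. By Pinsker's inequality, each borderline decision is wrong with probability at least $1/4$, on average over the signs. Hence $\mathbb EX\ge np/4$. As $X$ is at most the number of borderline documents, which is binomial with mean $np$, we get $\mathbb E\min\{X,2np\}\ge np/4-\sqrt{np}$. Lemma 1 completes the proof. $\square$

Averaging the bounds of Theorems 3 and 7 gives the lower bound in (1), since for large $np$ the term $1/\sqrt{np}$ is absorbed by the cube root. If $np^2<1$, Theorem 3 alone suffices. Theorem 6 gives the upper bound.

## 5 Other performance measures

We finally identify the property of a measure that causes the cube root. Fix $N\ge3$ and a compact interval $J\subset(0,1)$ with nonempty interior. Consider a bounded score $\Psi(A/n,T/n,P/n)$ which, for $p$ in a neighborhood of $J$, has the form
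$$\Psi(a,b,p)=f_0(p)+f_1(p)\,\frac{b-\lambda(p)a}{1+\omega(p)a}.$$
We assume that the four coefficient functions are continuously differentiable, with $f_1>0$ and $0\le\lambda<1$. We also assume that either $\omega>0$ throughout, or $\omega\equiv0$ and $\lambda>0$. Regret is measured against $\max_g\Psi(\mathbb Eg,\mathbb E[g\eta],p)$. Constants may now depend on $\Psi$, $J$ and $N$.

| Measure | $\lambda$ | $\omega$ |
|---|---|---|
| Accuracy | $1/2$ | $0$ |
| Smoothed precision $b/(a+a_0)$ | $0$ | $1/a_0$ |
| $F_\beta$ | $0$ | $1/(\beta^2p)$ |
| Balanced accuracy | $p$ | $0$ |
| Cohen's kappa, for $p<1/2$ | $p$ | $(1-2p)/p$ |

**Theorem 8** *Over problems with frequency in $J$, the minimax filtering regret is $O(\sqrt{(\ln n)/n})$ if $\lambda$ and $\omega$ are both constant on $J$. Otherwise it is $\Theta(n^{-1/3})$.*

*Proof.* Replacing $P/n$ by $p$ changes the expected score by $O(n^{-1/2})$. It therefore suffices to study $\Phi(a,b)=(b-\lambda a)/(1+\omega a)$. Let $\theta\in[0,1]$ be the root of
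$$\phi(\tau)=\lambda+\omega G(\tau)-\tau.$$
The inequality $\Phi(a,b)\le G(\theta)$ is equivalent to $b-\theta a\le G(\theta)$, so the best population value of $\Phi$ is $G(\theta)$. With $R$ defined from this $\theta$,
$$(n+\omega A)\big(G(\theta)-\Phi(A/n,T/n)\big)=nG(\theta)+\theta A-T=R+M',\tag{10}$$
where $M'=\sum_t[G(\theta)-(\eta_t-\theta)_+-I_t(Y_t-\eta_t)]$ satisfies $\mathbb E|M'|=O(\sqrt n)$. Note that $n+\omega A=\Theta(n)$.

For the upper bounds, first suppose that the numbers $\lambda,\omega$ are given. Take $\boldsymbol v=\boldsymbol 0$ and $\rho=1$, so that Lemma 4 applies without a warm-up. If $\omega=0$, run a single block with $\tau=\lambda$ and $\varepsilon=\varepsilon_*$.

If $\omega>0$, run the search with counters $T_t+\lambda t/\omega$ and $A_t+t/\omega$ in place of $T_t$ and $D_t$. For $\tau\le\theta$ we have $G(\tau)\ge(\tau-\lambda)/\omega$, with equality at $\theta$. So, for a suitable $c$, Lemma 4 gives (8) with $\sigma=\theta$, and Lemma 5 applies.

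In both cases (10) is $O(\sqrt{n\ln n})$ with probability $1-O(1/n)$. This proves the first assertion.

If $\lambda$ or $\omega$ varies, forward the first $\lceil n^{2/3}\rceil$ documents. Let $\widehat p$ be their empirical frequency, clipped to $J$, and run the same procedure with $\lambda(\widehat p)$ and $\omega(\widehat p)$. The warm-up adds $O(n^{2/3})$ to (10). The substitution changes $\Phi$ uniformly by $O(|\widehat p-p|)$, whose mean is $O(n^{-1/3})$. The regret is thus $O(n^{-1/3})$.

For the lower bound, take an interior point $p_0$ of $J$ where $(\lambda',\omega')\ne(0,0)$, and evaluate all coefficients there. Fix $h_1$ with $\max\{\lambda,p_0\}<h_1<1$. Give the three documents of Section 3 the masses $\mu_1$, $\mu_2=p_0-h_1\mu_1$ and $\mu_3=1-\mu_1-\mu_2$. Give them relevance probabilities
$$h_1,\qquad h_2=\frac{\lambda+\omega h_1\mu_1}{1+\omega\mu_1},\qquad q=\frac{\mu_2(1-h_2)}{\mu_3}.$$
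For $\mu_1$ slightly below $p_0/h_1$, all masses are positive and $0<q<h_2<h_1$. The frequency is $p_0$, and $\phi(h_2)=0$. The value $G(h_2)=\mu_1(h_1-\lambda)/(1+\omega\mu_1)$ is strictly increasing in $\mu_1$. We can therefore fix such a $\mu_1$ with $\chi:=\lambda'+\omega'G(h_2)\ne0$.

Now replace $q$ by $q_\pm=q\pm\delta$. For small $\delta$, (5) realizes both problems. Their frequencies are $p_0\pm\mu_3\delta$ and $G(h_2)$ is unchanged, so
$$\phi_\pm(h_2)=\pm\chi\mu_3\delta+o(\delta).$$
The slopes of $\phi_\pm$ lie between $-1-\max_J\omega$ and $-1$. Hence the two thresholds lie on opposite sides of $h_2$, at distance $\Theta(\delta)$.

The proof of Lemma 2 uses the thresholds only through $R$. Since the divergence between $q_-$ and $q_+$ is $O(\delta^2)$ in either direction, the lemma applies with $\gamma=\Theta(\delta)$ and constant $\kappa,\mu$, provided $\delta$ is a small constant multiple of $n^{-1/3}$. It gives $\mathbb ER=\Omega(n^{2/3})$ in one of the problems. By (10), the regret is $\Omega(n^{-1/3})$. $\square$
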